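# REMOVING THE STIFFNESS OF GAUSSIAN JOINT CHANCE CONSTRAINTS, WITH APPLICATION TO UPPER INEXACT ORACLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joint chance constraints with a Gaussian right-hand side can be arbitrarily stiff, and even nonsmooth when the covariance is singular. We ask whether this difficulty belongs to the constraint or to its formulation. Consider $m$ random inequalities, a safety level $p>1/2$ and a tolerance $\varepsilon\le1/5$. We add explicit linear inequalities that tie together the safety margins of correlated rows. They change the risk by at most $\varepsilon(1-p)$. Near the feasible region, they leave a function whose curvature, relative to $1-p$, is at most $21\log^2(m/\varepsilon)$ for every covariance. In the worst case, no convex restriction of the margins achieves a smaller order. For convex programs we obtain a cutting-plane method that reaches relative accuracy $O(\varepsilon)$ in the risk with $O(\varepsilon^{-1}\log^2(m/\varepsilon))$ oracle calls. The constants are absolute, and the oracle's linearizations may err in either direction by $\varepsilon(1-p)$, provided $(1+\varepsilon)(1-p)<1/2$. In contrast, deterministic methods that see the distribution only through the oracle need $\Omega(m)$ calls at fixed accuracy in the worst case.

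**Key words.** Joint Chance Constraints, Inexact Oracles, Curvature, Oracle Complexity, Hydro-Reservoir Management

**AMS subject classifications.** 60E15, 65K05, 90C15, 90C25, 90C60

## 1. Introduction and Motivation.

The operator of a hydro valley has to keep reservoir volumes within bounds, at all time steps simultaneously, with a prescribed probability. Volumes accumulate the random inflows, so the inequalities for neighboring time steps are very strongly correlated. With Gaussian inflows, and after each inequality is divided by its standard deviation, the problem reads

$$\min_{x\in X}\{f(x):\ \mathbb P[\zeta\le a(x)]\ge p\}.\tag{1.1}$$

Throughout, $X\subset\mathbb R^n$ is compact and convex, $f$ is convex and continuous, and $p\in(1/2,1)$. The $m\ge2$ *margins* $a_i(x)$ are concave and continuous. The vector $\zeta$ is centered Gaussian, with unit variances and an arbitrary, possibly singular, correlation matrix $R=(\rho_{ij})$.

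We write $\alpha=1-p$, $F(z)=\mathbb P[\zeta\le z]$, and call $r=1-F$ the *risk*. Let

$$X_\varepsilon=\{x\in X:\ r(a(x))\le(1-\varepsilon)\alpha\}.$$

A point $\bar x\in X$ is an *$\varepsilon$-solution* if $r(a(\bar x))\le(1+\varepsilon)\alpha$ and $f(\bar x)\le f(x)$ for all $x\in X_\varepsilon$.

Van Ackooij and Sagastizábal [26] solve such problems with a bundle method for *upper* inexact oracles, whose linearizations can overestimate the constraint. In their experiments the oracle takes up to 98% of the running time, so the number of calls is the cost that matters. They choose not to assume smoothness, because chance constraints can be too stiff for smooth solvers [14] and can fail to be differentiable [7].

Both effects occur for $m=2$. If $\rho_{12}=1$, then $F(z)=\Phi(\min(z_1,z_2))$ has a kink, $\Phi$ being the standard normal distribution function. If $\rho_{12}$ is close to 1, the second derivative across the diagonal is of order $(1-\rho_{12})^{-1/2}$.

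This raises a question that does not seem to have been studied: *can the stiffness be removed by reformulating the problem, uniformly over all covariances?* The example suggests how. If $z_1$ exceeds $z_2$ by many standard deviations of $\zeta_1-\zeta_2$, the excess offers almost no protection and can be discarded. What remains is a strip around the diagonal, which narrows as the function stiffens.

We show that this pairwise remedy suffices in every dimension, although $R$ can be singular in ways that no pair of rows reveals. We introduce variables $y\le a(x)$, confined to an explicit box, and impose

$$|y_i-y_j|\le 2\sqrt{(1-\rho_{ij})\log(m/\varepsilon)}\qquad\text{for all }i,j.\tag{1.2}$$

For $\varepsilon\le1/5$, the results are the following.

- The restriction costs at most $\varepsilon\alpha$ in risk. Near the feasible region, the curvature of $r/\alpha$ becomes at most $21\log^2(m/\varepsilon)$. This order is optimal in the worst case over $R$ and $p$ (Thm. 3.2).
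- With a sufficiently accurate upper oracle, $\lceil340\,\varepsilon^{-1}\log^2(m/\varepsilon)\rceil$ calls yield a $3\varepsilon$-solution or prove that $X_{2\varepsilon}$ is empty (Cor. 4.5). The count does not depend on $n$, $X$, $f$, $a$, $R$ or $p$. No Slater point, penalty or scaling factor is needed.
- Some use of the correlations is necessary. A deterministic method that learns about $\zeta$ only from the oracle, as that of [26] does, needs more than $m/20$ calls to find a $1/5$-solution of some instance (Thm. 4.6).

The paper proceeds as follows. Sec. 2 bounds the second derivatives of $r$, and Sec. 3 studies the restriction (1.2). Sec. 4 contains the algorithm, its analysis and the lower bound, with earlier work discussed in § 4.4. Sec. 5 returns to reservoir management.

## 2. Curvature of Gaussian Distribution Functions.

**2.1. Initial setting.** Let $\psi=\Phi'$, $\bar\Phi=1-\Phi$ and $\ell=\Phi^{-1}(p)>0$, and let $\mathbf 1$ be the vector of ones. The hazard rate $\lambda=\psi/\bar\Phi$ is increasing. A standard normal variable conditioned to exceed $t$ has mean $\lambda(t)$ and variance $1+t\lambda(t)-\lambda(t)^2\ge0$. Hence, for $0\le s\le t$,

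$$t\le\lambda(t)\le\sqrt{t^2+2},\qquad \bar\Phi(t)\le\bar\Phi(s)\,e^{-(t^2-s^2)/2}.\tag{2.1}$$

The last inequality follows by integrating the first.

Ehrhard's inequality [3] states that, for a standard Gaussian vector $\xi$, nonempty closed convex sets $A,B$ and $t\in[0,1]$,

$$\Phi^{-1}\big(\mathbb P[\xi\in(1-t)A+tB]\big)\ge(1-t)\,\Phi^{-1}(\mathbb P[\xi\in A])+t\,\Phi^{-1}(\mathbb P[\xi\in B]).$$

Write $\zeta=U\xi$ and apply it to the polyhedra $\{v:Uv\le z\}$. This shows that $q=\Phi^{-1}\circ F$ is concave on $\{F>0\}$. Since $\bar\Phi$ is convex and decreasing on $[0,\infty)$, the risk $r=\bar\Phi\circ q$ is convex on the open convex set

$$\mathcal D=\{z:\ r(z)<\bar\alpha\},\qquad\bar\alpha=\min(2\alpha,1/2).$$

Subgradients of $r$ always refer to its restriction to $\mathcal D$. Note that $z_i\ge q(z)$ for all $i$, because $\bar\Phi(z_i)\le r(z)$.

The standard deviation of $\zeta_i-\zeta_j$ is $d_{ij}=\sqrt{2-2\rho_{ij}}$. This is a pseudometric on the rows, with Lipschitz seminorm

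$$[h]=\inf\{c\ge0:\ |h_i-h_j|\le c\,d_{ij}\ \text{ for all }i,j\}\in[0,\infty].$$

To handle singular matrices we use $\zeta^\tau=\sqrt{1-\tau}\,\zeta+\sqrt\tau\,\omega$, where $\tau\in(0,1)$ and $\omega$ is an independent standard Gaussian vector. Its correlation matrix is nonsingular. Its risk $r_\tau$ and seminorm $[\cdot]_\tau$ satisfy

$$[h]_\tau^2\le\frac{[h]^2}{1-\tau},\qquad r_\tau\to r\ \text{ uniformly as }\tau\to0.\tag{2.2}$$

Indeed, the squared distances between distinct rows become $(1-\tau)d_{ij}^2+2\tau$, and $|r_\tau(z)-r(z)|\le\sum_i\mathbb P[z_i\text{ lies between }\zeta_i\text{ and }\zeta_i^\tau]$.

**2.2. Bounding the Hessian by the gradient.** Partial derivatives of $F$ are denoted by $F_i$ and $F_{ij}$. Item (i) below is the main estimate. Item (ii) is Nazarov's argument for Gaussian surface area [16].

**Lemma 2.1** (Nonsingular case). *Suppose that $R$ is nonsingular.*

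*(i) If $r(z)<1/2$, then for all $h\in\mathbb R^m$,*

$$\nabla^2r(z)[h,h]\le\sum_iF_i(z)\Big(z_ih_i^2+\big(z_i-q(z)\big)[h]^2\Big).$$

*(ii) For every $z$, the numbers $\pi_i=F_i(z)/\lambda(z_i)$ satisfy $\pi_i\le\bar\Phi(z_i)$ and $\sum_i\pi_i\le r(z)$.*

*Proof.* The variables $\zeta_j-\rho_{ij}\zeta_i$ are jointly independent of $\zeta_i$. This gives the classical formula [19]

$$F_i(z)=\psi(z_i)\,\mathbb P[\zeta_j-\rho_{ij}\zeta_i\le z_j-\rho_{ij}z_i\ \text{ for all }j\ne i].\tag{2.3}$$

Differentiating it shows that $F_{ij}\ge0$ for $j\ne i$, and that $F_{ii}=-z_iF_i-\sum_{j\ne i}\rho_{ij}F_{ij}$. Therefore

$$\nabla^2r(z)[h,h]=\sum_iz_iF_ih_i^2+\sum_{i<j}F_{ij}\big(\rho_{ij}(h_i^2+h_j^2)-2h_ih_j\big).\tag{2.4}$$

Since $\rho_{ij}\le1$, the second sum is at most

$$\sum_{i<j}F_{ij}(h_i-h_j)^2\le Q\,[h]^2,\qquad\text{where }Q=\sum_{i<j}d_{ij}^2F_{ij}.$$

For (i), it remains to prove that $Q\le\sum_i(z_i-q)F_i$.

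Consider the smooth concave function $\theta(t)=q(z+t\mathbf 1)$. As $z\ge0$, the union bound and (2.1) give $\bar\Phi(\theta(t))\le m\bar\Phi(t)\le\bar\Phi(t-1)$ for large $t$. Thus $\theta(t)\ge t-1$ for large $t$, and concavity forces $\theta'(0)\ge1$.

Now differentiate $r(z+t\mathbf 1)=\bar\Phi(\theta(t))$ at $t=0$. The first derivative gives $\sum_iF_i=\psi(q)\theta'(0)$. The second, together with (2.4) for $h=\mathbf 1$ and $q>0$, gives

$$\sum_iz_iF_i-Q=q\,\psi(q)\,\theta'(0)^2-\psi(q)\,\theta''(0)\ge q\sum_iF_i.$$

This proves (i).

By (2.3) and independence, $\pi_i$ is the probability of the event

$$\{\zeta_i>z_i\ \text{ and }\ \zeta_j-z_j\le\rho_{ij}(\zeta_i-z_i)\ \text{ for all }j\ne i\}.$$

On this event, $i$ is the unique maximizer of $\zeta_j-z_j$, because $\rho_{ij}<1$. The $m$ events are therefore disjoint subsets of $\{\zeta\not\le z\}$, and (ii) follows. □

For the next result, set

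$$\nu=2+2\log(m+1),\qquad\|h\|_\star^2=(\ell^2+\nu)\|h\|_\infty^2+\nu[h]^2.$$

**Theorem 2.2** (Smoothness in Lipschitz directions). *Let $R$ be arbitrary, $z\in\mathcal D$, $g\in\partial r(z)$ and $[h]<\infty$. On the interval $\{t:z+th\in\mathcal D\}$, the function $t\mapsto r(z+th)$ has a derivative that is Lipschitz with modulus $2\alpha\|h\|_\star^2$ and equals $\langle g,h\rangle$ at $t=0$. In particular, if $z+h\in\mathcal D$, then*

$$0\le r(z+h)-r(z)-\langle g,h\rangle\le\alpha\|h\|_\star^2.$$

*Proof.* Suppose first that $R$ is nonsingular, and consider any point $z$ of $\mathcal D$. Lem. 2.1(ii) and (2.1) give $\pi_i\le r\,e^{-(z_i^2-q^2)/2}$. Hence

$$\sum_i\pi_i(z_i^2-q^2)\le2r\sum_i\frac{\pi_i}r\log\frac r{\pi_i}\le2r\log(m+1).$$

The last step is the entropy bound for the numbers $\pi_i/r$, completed to a probability vector with $m+1$ entries. We have $F_i=\pi_i\lambda(z_i)$, $z_i\lambda(z_i)\le z_i^2+2$ and $q\lambda(z_i)\ge q^2$, so

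$$\sum_iz_iF_i\le r\,(q^2+\nu),\qquad\sum_i(z_i-q)F_i\le r\,\nu\le2\alpha\nu.$$

Moreover, $r(q^2+\nu)\le2\alpha(\ell^2+\nu)$. This is clear if $q\le\ell$. Otherwise put $s=(q^2-\ell^2)/2$, and note that $r\le\alpha e^{-s}$ and $q^2+\nu\le(\ell^2+\nu)(1+s)$. Lem. 2.1(i) now yields $\nabla^2r[h,h]\le2\alpha\|h\|_\star^2$ on $\mathcal D$.

For general $R$, a compact segment in $\mathcal D$ lies in $\{r_\tau<\bar\alpha\}$ when $\tau$ is small. Apply the preceding bound to $r_\tau$ and pass to the limit using (2.2). It follows that $r(z+th)-\alpha\|h\|_\star^2t^2$ is concave in $t$, while $r(z+th)$ is convex. The one-sided derivatives therefore coincide and have the stated modulus. Finally, $\langle g,h\rangle$ is a subgradient at $t=0$, so it is the derivative there. □

## 3. Removing Stiffness.

By Thm. 2.2, for directions of bounded size, stiffness can occur only when $[h]$ is large. We now show that the optimization problem can do without such directions.

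**3.1. Tightening the margins.** Given $\Lambda>0$, let $u=\sqrt{\ell^2+\Lambda^2}$ and $w=u-\ell$. From $w(2\ell+w)=\Lambda^2$ we get

$$w\le\Lambda,\qquad w\ell\le\Lambda^2/2,\qquad w(\ell+2w)\le2\Lambda^2.\tag{3.1}$$

Define the polytope

$$Z=\{y\in[\ell,u]^m:\ |y_i-y_j|\le\Lambda d_{ij}\ \text{ for all }i,j\}.$$

For $z\ge\ell\mathbf 1$, define the Lipschitz envelope [15]

$$(Tz)_i=\min\Big\{u,\ \min_j(z_j+\Lambda d_{ij})\Big\}.$$

Then $Tz\le z$, and $Tz\in Z$ by the triangle inequality. The condition $z\ge\ell\mathbf 1$ holds whenever $r(z)\le\alpha$.

From now on $\varepsilon\in(0,1/5]$. We call $\Lambda$ *admissible* if $\Lambda^2\ge6\log2$ and

$$r(Tz)\le r(z)+\varepsilon\alpha\qquad\text{for all }z\ge\ell\mathbf 1.\tag{3.2}$$

Taking $z=t\mathbf 1$ with $t\to\infty$ then gives $r(u\mathbf 1)\le\varepsilon\alpha$.

**Lemma 3.1** (Price of tightening). *For all $R$ and $p$, every $\Lambda\ge\sqrt{2\log(m/\varepsilon)}$ is admissible.*

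*Proof.* We have $\Lambda^2\ge2\log10>6\log2$. Also,

$$r(Tz)-r(z)\le\sum_i\mathbb P[\zeta_i>(Tz)_i,\ \zeta\le z].$$

By (2.1), $\bar\Phi(u)\le\alpha e^{-\Lambda^2/2}\le\varepsilon\alpha/m$. It is thus enough to bound each term by $\bar\Phi(u)$.

This is immediate if $(Tz)_i=u$. Otherwise $(Tz)_i=z_j+\Lambda d_{ij}$ for some $j$, and the term vanishes if $d_{ij}=0$. If $d_{ij}>0$, the variable $B=(\zeta_i-\zeta_j)/d_{ij}$ is standard normal and has covariance $d_{ij}/2$ with $\zeta_i$. On the event in question, $\zeta_i>z_j+\Lambda d_{ij}$ and $B>\Lambda$. So the centered Gaussian variable $V=z_j\zeta_i+\Lambda B$ satisfies

$$V>z_j^2+z_j\Lambda d_{ij}+\Lambda^2=\operatorname{Var}V.$$

This has probability $\bar\Phi(\sqrt{\operatorname{Var}V})$, which is at most $\bar\Phi(u)$ because $z_j\ge\ell$. □

**3.2. The least possible curvature.** To compare $Z$ with other restrictions, call a convex set $S\subset\mathbb R^m$ an *$\varepsilon$-core* if for every $z$ with $r(z)\le\alpha$ there is $y\in S$ with $y\le z$ and $r(y)\le(1+\varepsilon)\alpha$. We measure stiffness by the usual affine-invariant curvature [9], normalized by $\alpha$:

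$$\operatorname{curv}(S)=\sup\frac{r(z+t(y-z))-r(z)-t\langle g,y-z\rangle}{\alpha t^2}.$$

The supremum is over $y,z\in S$ and $t\in(0,1]$ with $z$ and $z+t(y-z)$ in $\mathcal D$, and over $g\in\partial r(z)$. Rescaling the variables does not change this quantity.

**Theorem 3.2** (Optimal order of the curvature).

*(i) For all $R$ and $p$, the polytope $Z$ with $\Lambda^2=2\log(m/\varepsilon)$ is an $\varepsilon$-core, and*

$$\operatorname{curv}(Z)\le21\log^2(m/\varepsilon).$$

*(ii) For $R=I$ and fixed $m$ and $\varepsilon$, with the infimum taken over all $\varepsilon$-cores,*

$$\liminf_{p\to1}\ \inf_S\ \operatorname{curv}(S)\ge\tfrac12\log^2\big((m-1)/\varepsilon\big).$$

*Proof.* The set $Z$ is an $\varepsilon$-core by Lem. 3.1. Since $e(m+1)\le5m$, we have $\nu\le\Lambda^2$. For $y,z\in Z$, (3.1) gives

$$\|y-z\|_\star^2\le(\ell^2+\nu)w^2+4\nu\Lambda^2\le\tfrac14\Lambda^4+5\Lambda^4=21\log^2(m/\varepsilon).$$

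Item (i) follows from Thm. 2.2.

For (ii), put $L=\log((m-1)/\varepsilon)$. All terms $o(1)$ refer to $\alpha\to0$ and are uniform in $S$. Define $z^{(j)}$ by $\bar\Phi(z^{(j)}_j)=\alpha-\alpha^2$ and $\bar\Phi(z^{(j)}_i)=\alpha^2/m$ for $i\ne j$. Its risk is at most $\alpha$, so some $y^{(j)}\in S$ lies below it and has risk at most $(1+\varepsilon)\alpha$. By independence,

$$\sum_i\bar\Phi(y_i^{(j)})\le-\log F(y^{(j)})\le(1+\varepsilon+o(1))\alpha,\qquad\text{while}\quad\bar\Phi(y_j^{(j)})\ge(1-o(1))\alpha.$$

Hence there is $j\ne1$ with $\bar\Phi(y_j^{(1)})\le(\varepsilon+o(1))\alpha/(m-1)$. Take $z=y^{(j)}$ and $h=y^{(1)}-z$. Then $z\in\mathcal D$ for small $\alpha$, all coordinates of $z$ tend to infinity, and

$$\int_{z_j}^{z_j+h_j}\lambda(t)\,dt=\log\frac{\bar\Phi(z_j)}{\bar\Phi(z_j+h_j)}\ge L-o(1).$$

If $z_jh_j\le L$, the integrand is at most $(1+o(1))z_j$, by (2.1). So in every case $z_jh_j\ge L-o(1)$.

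For $k\ne i$ we have $F_{ik}=F_i\,\psi(z_k)/\Phi(z_k)=o(1)F_i$. Also $F_j\ge F\,\psi(z_j)\ge(1-o(1))\alpha z_j$. Using $2h_ih_k\le h_i^2+h_k^2$ in (2.4), we get

$$\nabla^2r(z)[h,h]\ge(1-o(1))\sum_iz_iF_ih_i^2\ge(1-o(1))\,\alpha\,(z_jh_j)^2.$$

Letting $t\to0$ in the definition of the curvature gives (ii). □

## 4. A Cutting-Plane Method for Upper Inexact Oracles.

**4.1. The oracle and the algorithm.** Fix an admissible $\Lambda$. At a point $z\in\mathcal D$ belonging to $Z+[0,w]\mathbf 1$, the oracle returns an affine function $\check r_z$. We assume that, for $g\in\partial r(z)$,

$$\check r_z(y)\le r(y)+\delta\alpha\qquad\text{for all }y\in Z\cap\mathcal D,\tag{4.1a}$$

$$\check r_z(y)\ge r(z)+\langle g,y-z\rangle-\delta\alpha\qquad\text{for all }y\in Z.\tag{4.1b}$$

Condition (4.1a) is the upper oracle condition of [26], written for the risk. Condition (4.1b) is an additional requirement, and by Thm. 2.2 it does not depend on the choice of $g$. Both hold when values and gradients are computed with small errors of either sign; see § 5.1. The algorithm does not need to know $\delta\ge0$.

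**Algorithm 4.1.** *Set*

$$\kappa=10w\Lambda^2,\qquad\gamma_k=\frac2{k+40\Lambda^2},\qquad\sigma_k=2\kappa\gamma_k.$$

*For an index set $J$, the master problem is*

$$\min\big\{f(x):\ x\in X,\ y\in Z,\ y\le a(x),\ \check r_{z^j}(y)\le\alpha\ \text{ for }j\in J\big\}.\tag{4.2}$$

*The algorithm stops if a master problem is infeasible.*

**Step 0 (Initialization)** *Let $(\hat x^0,\hat y^0)$ solve (4.2) with $J=\emptyset$. Set $k=0$.*

**Step 1 (Oracle call)** *Call the oracle at $z^k=\hat y^k+\sigma_k\mathbf 1$.*

**Step 2 (Master problem)** *Choose any $J\subset\{0,\dots,k\}$ containing $k$. Let $(x^{k+1},y^{k+1})$ solve (4.2).*

**Step 3 (Averaging)** *Set $(\hat x^{k+1},\hat y^{k+1})=(1-\gamma_k)(\hat x^k,\hat y^k)+\gamma_k(x^{k+1},y^{k+1})$. Replace $k$ by $k+1$ and return to Step 1.*

For affine $f$ and $a$ and polyhedral $X$, problem (4.2) is a linear program. The extra margin $\sigma_k$ decreases from $\sigma_0=w$ to zero. It keeps the oracle points in $\mathcal D$, which is why no Slater point is required.

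**4.2. Convergence results.** We first show that a small increase of all margins compensates for the whole linearization error.

**Lemma 4.2** (Concavity along parabolas). *Let $\hat y,y\in Z$, $\sigma\in[0,w]$, $z=\hat y+\sigma\mathbf 1\in\mathcal D$, $g\in\partial r(z)$ and $0<\gamma\le1/(20\Lambda^2)$. If $r(z)+\gamma\langle g,y-z\rangle<\bar\alpha$, then*

$$r\big(z+\gamma(y-z)+\kappa\gamma^2\mathbf 1\big)\le r(z)+\gamma\langle g,y-z\rangle.$$

*Proof.* First, whatever the correlation matrix, $r<\bar\alpha$ implies $q\ge\ell-w$. This is clear if $\ell\le w$, as $q>0$. If $\ell>w$, then $w(2\ell-w)\ge\Lambda^2/3$, and (2.1) gives $\bar\Phi(\ell-w)\ge\alpha e^{\Lambda^2/6}\ge2\alpha$.

For $t\in[0,\gamma]$, consider

$$z(t)=z+t(y-z)+\kappa t^2\mathbf 1=(1-t)\hat y+ty+\big((1-t)\sigma+\kappa t^2\big)\mathbf 1.$$

Since $2\kappa t\le w$, the coordinates of $z(t)$ lie in $[\ell,\ell+2w]$. The velocity $\dot z=y-\hat y+(2\kappa t-\sigma)\mathbf 1$ satisfies $\|\dot z\|_\infty\le2w$ and $[\dot z]\le2\Lambda$. Where $z(t)\in\mathcal D$, (3.1) therefore gives

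$$z_i(t)\,\dot z_i^2+\big(z_i(t)-q(z(t))\big)[\dot z]^2\le4w^2(\ell+2w)+3w\cdot4\Lambda^2\le20w\Lambda^2=2\kappa.$$

Let $[0,t_1]\subset[0,\gamma]$ be an interval on which $z(t)\in\mathcal D$. If $R$ is nonsingular, Lem. 2.1(i) shows that on this interval

$$\frac{d^2}{dt^2}\,r(z(t))=\nabla^2r[\dot z,\dot z]-2\kappa\sum_iF_i\le0.$$

If $R$ is singular, the same computation applies to $r_\tau$ for small $\tau$. By (2.2), and since each partial derivative is at most 1 in absolute value, it gives the upper bound $2\kappa m\tau/(1-\tau)$. Letting $\tau\to0$, we conclude in both cases that $r(z(t))$ is concave on $[0,t_1]$.

By Thm. 2.2 and the local Lipschitz continuity of $r$, the right derivative at 0 is $\langle g,y-z\rangle$. Hence

$$r(z(t))\le r(z)+t\langle g,y-z\rangle\qquad\text{on }[0,t_1].$$

The maximum of the right-hand side over $[0,\gamma]$ is less than $\bar\alpha$. By continuity, the curve has no first exit time from $\mathcal D$ in $[0,\gamma]$, and we may take $t_1=\gamma$. □

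**Lemma 4.3** (Withdrawing the extra margin). *For $y\in Z$ and $\sigma\in[0,w]$,*

$$r(y)\le r(y+\sigma\mathbf 1)\exp\Big(\frac{17\Lambda^2\sigma}{8w}\Big).$$

*Proof.* By (2.2), we may assume that $R$ is nonsingular. On the segment from $y$ to $y+\sigma\mathbf 1$, Lem. 2.1(ii) gives $\sum_iF_i\le r\,\lambda(\ell+2w)$. By (2.1), (3.1) and $\Lambda^2\ge4$,

$$w^2\lambda(\ell+2w)^2\le4\Lambda^4+2\Lambda^2\le(17\Lambda^2/8)^2.$$

It remains to integrate the derivative of $\log r$ along the segment. □

**Theorem 4.4** (Rate for upper oracles). *Let $\Lambda$ be admissible, and let the oracle satisfy (4.1) with $(1+\delta)\alpha<\bar\alpha$. Then all oracle points of Algorithm 4.1 lie in $\mathcal D$, and the following holds.*

*(i) If the algorithm stops, then $X_{\varepsilon+\delta}$ is empty.*

*(ii) Every $\hat x^k$ generated belongs to $X$, satisfies $f(\hat x^k)\le f(x)$ for all $x\in X_{\varepsilon+\delta}$, and has risk*

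$$r(a(\hat x^k))\le(1+\delta)\,\alpha\,\exp\Big(\frac{85\Lambda^4}{k+40\Lambda^2}\Big).$$

*Proof.* We show by induction that $r(z^k)\le(1+\delta)\alpha$. For $k=0$ we have $z^0\ge u\mathbf 1$, so $r(z^0)\le\varepsilon\alpha$.

Assume the claim for $k$, and let $g\in\partial r(z^k)$. Since $k\in J$, (4.1b) gives $r(z^k)+\langle g,y^{k+1}-z^k\rangle\le(1+\delta)\alpha$. Averaging this with the induction hypothesis yields

$$r(z^k)+\gamma_k\langle g,y^{k+1}-z^k\rangle\le(1+\delta)\alpha<\bar\alpha.$$

By Lem. 4.2, the point $\hat y^{k+1}+\sigma'\mathbf 1$ has risk at most $(1+\delta)\alpha$, where $\sigma'=(1-\gamma_k)\sigma_k+\kappa\gamma_k^2$. With $N=k+40\Lambda^2$,

$$\sigma'=\sigma_k\frac{N-1}N\le\sigma_k\frac N{N+1}=\sigma_{k+1}.$$

As $r$ is nonincreasing, the claim holds for $k+1$.

By convexity of $X$ and $Z$ and concavity of $a$, we have $\hat x^k\in X$, $\hat y^k\in Z$ and $\hat y^k\le a(\hat x^k)$. The risk bound follows from Lem. 4.3, because $\sigma_k/w=40\Lambda^2/(k+40\Lambda^2)$.

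Finally, let $x\in X_{\varepsilon+\delta}$ and $y=Ta(x)$. Then $y\in Z$ and $y\le a(x)$, and (3.2) gives $r(y)\le(1-\delta)\alpha$. By (4.1a), the pair $(x,y)$ is feasible in every master problem. This proves (i). It also shows that every master solution costs at most $f(x)$, and so does their convex combination $\hat x^k$. □

**Corollary 4.5** (Number of oracle calls). *Let $\Lambda^2=2\log(m/\varepsilon)$, and let (4.1) hold with $\delta\le\varepsilon\le1/5$ and $(1+\delta)\alpha<1/2$. Within*

$$K=\big\lceil340\,\varepsilon^{-1}\log^2(m/\varepsilon)\big\rceil$$

*oracle calls and $K+1$ master problems, Algorithm 4.1 either proves that $X_{2\varepsilon}$ is empty or produces a $3\varepsilon$-solution $\hat x^K$.*

*Proof.* Combine Lem. 3.1 and Thm. 4.4, using $85\Lambda^4/K\le\varepsilon$ and $(1+\varepsilon)e^\varepsilon\le1+3\varepsilon$. □

If the algorithm is run with $\alpha/(1+3\varepsilon)$ in place of $\alpha$, the point $\hat x^K$ is feasible for (1.1). Since the cost inequality holds at every iteration, one may also stop as soon as the risk of $\hat x^k$ is found acceptable.

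Several joint chance constraints can be handled at once. Give each its own vector $y$ and its own cuts, and use a common admissible $\Lambda$. The weights $\gamma_k$ are then shared, so the proof applies to each constraint separately. The number of iterations does not depend on the number of constraints.

**4.3. Methods that only see the oracle.** Algorithm 4.1 uses $R$ to write down $Z$. Without information of this kind, no polylogarithmic count is possible. Let $n=m\ge20$ be even, and consider the instances

$$X=[0,3]^m,\quad f(x)=\frac1m\sum_ix_i,\quad a(x)=x,\quad p=0.8,\quad\zeta_i=\xi_{\chi(i)}.\tag{4.3}$$

Here $\xi_1,\xi_2$ are independent standard normal variables, and $\chi$ is an unknown coloring of the rows that uses both colors 1 and 2.

Given $x\in\mathbb R^m$, order the rows by increasing $x_i$, breaking ties by index. Let $i_s$ be the first row of color $s$. The convex constraint function of [26] is

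$$c(x)=\log p-\log F(x)=\log p-\log\Phi(x_{i_1})-\log\Phi(x_{i_2}).$$

The oracle returns this exact value and the subgradient $-\sum_{s=1,2}(\psi/\Phi)(x_{i_s})\,e_{i_s}$.

**Theorem 4.6** (Black-box lower bound). *Consider a deterministic method that learns about $\chi$ only from this oracle and returns a $1/5$-solution of every instance (4.3). On some instance it makes more than $m/20$ calls.*

*Proof.* Suppose that $N=\lfloor m/20\rfloor$ calls always suffice. We may assume that exactly $N$ are made. We use a resisting oracle [17]. At each query, give color 1 to the first uncolored row in the order above, and color 2 to the second. All rows still uncolored come after these two, so the answer does not depend on their eventual colors.

Let $\bar x$ be the output. It must be a $1/5$-solution for every completion of the coloring.

First, give color 1 to all remaining rows. The point equal to 1 on color 1 and to 3 on color 2 has probability $\Phi(1)\Phi(3)>0.84$, so it belongs to $X_{1/5}$. Its cost is $1+2N/m\le1.1$. Hence $f(\bar x)\le1.1$.

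Second, complete the coloring so that each color has $m/2$ rows. The minima $\mu_1,\mu_2$ of $\bar x$ over the two colors satisfy $\mu_1+\mu_2\le2f(\bar x)\le2.2$. By log-concavity of $\Phi$,

$$F(\bar x)=\Phi(\mu_1)\Phi(\mu_2)\le\Phi(1.1)^2<0.75.$$

The risk of $\bar x$ thus exceeds $(6/5)\alpha=0.24$, a contradiction. □

The same oracle provides (4.1) with $\delta=0$, since $r=1-pe^{-c}$. Given $R$, Cor. 4.5 with $\varepsilon=1/15$ solves these instances with $O(\log^2m)$ calls.

Exact singularity is not essential to the lower bound. In the two completed instances, replace $a(x)$ by $x+\beta(1,2,\dots,m)$ and $\zeta$ by $\zeta^\tau$. For small $\beta>0$, the rows $i_s$ become the unique minimizers within their colors at all $N$ queries. As $\tau\to0$, values and gradients at these points converge, by convexity [20, Thm. 24.5]. The strict inequalities in the proof persist. So the bound also holds for nonsingular covariances, if $a$ is hidden in the oracle and the answers may carry errors of any prescribed positive size.

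**4.4. Relation with previous work.** The convergence analysis in [26] is asymptotic. The bounds on oracle calls that we know of for (1.1) come from general convex optimization.

- Level bundle methods [13, 23] have bounds of order $\varepsilon^{-2}$, up to logarithms. These involve a Lipschitz constant and the diameter of $X$.
- Volumetric cutting-plane methods [21] have bounds that are logarithmic in the accuracy but at least linear in the dimension.
- Smooth methods have bounds involving a Lipschitz modulus of the gradient. By the example of Sec. 1, no such modulus is uniform in $R$.

Thm. 4.6 shows that no deterministic black-box method can match Cor. 4.5 in its dependence on $m$. At high accuracy and moderate dimension, the bound of [21] remains smaller than ours. That known structure can overcome black-box bounds is familiar from smoothing [18]. Here the function is left unchanged and its domain is restricted.

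Differentiability of singular Gaussian distribution functions is studied in [8, 7], and second derivatives of probability functions in [25]. The recent preprint [22], known to us through its abstract, gives conditions for Lipschitz gradients under a broad class of distributions. Our concern is different, namely a bound that survives degeneration of the covariance.

Several ingredients of the proofs are borrowed.

- The bound on $Q$ in Lem. 2.1 is a polyhedral form of the second-variation inequalities that Kolesnikov and Milman [11] derive from Ehrhard's inequality.
- Estimates on intersections of two faces of Gaussian polytopes are used for central limit theorems in [4, 1]. In particular, [4] obtains the order $\log m$ for second derivatives under translations. Thm. 2.2 is in the same spirit, for all directions with $[h]<\infty$ and with a bound proportional to $\alpha$.
- The Laplacian structure in (2.4), and the restriction to nonredundant right-hand sides, have counterparts in semi-discrete optimal transport [10].
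- Without the shifts $\sigma_k$, Algorithm 4.1 is a conditional gradient scheme with a linearized constraint [5, 2]. Moving the evaluation point towards the feasible set recalls the supporting hyperplane method [27].

To our knowledge, the reformulation (1.2), its optimal curvature, and the resulting oracle count are new.

## 5. Energy Application: Reservoirs with Gaussian Inflows.

In [26], a nondegenerate Gaussian vector $\eta\in\mathbb R^{48}$ must lie in a rectangle that depends affinely on $x$. Standardizing $\eta$ and listing each coordinate with both signs gives (1.1) with $m=96$. The inequalities (1.2) then act as ramping limits on the safety margins credited to each reservoir.

**5.1. Precision of the oracle.** Formula (2.3) remains valid for such rectangles [24]. One call therefore consists of $m+1$ Gaussian probabilities, as in [26]. Suppose that each is computed, for instance by Genz's code [6], with absolute error at most $\varepsilon^g$. Let $\check r_z$ be the resulting linearization.

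At an oracle point, $z_i\ge\ell$ and $|y_i-z_i|\le2w$ for $y\in Z$. So $\check r_z$ differs from the exact linearization by at most $\varepsilon^g(1+2mw\psi(\ell))$ on $Z$. By (2.1),

$$w\psi(\ell)=\alpha w\lambda(\ell)\le\alpha wu\le\alpha\Lambda^2.$$

Hence (4.1) holds with

$$\delta=\varepsilon^g\big(\alpha^{-1}+2m\Lambda^2\big).$$

Unlike the error estimate in [26, § 5.6], this involves neither the diameter of $X$ nor the constraint matrix.

**5.2. Refining the time grid.** The number of rows enters Thm. 4.4 only through $\Lambda$, and it can be replaced by a Gaussian width.

**Proposition 5.1** (A choice of $\Lambda$ without $m$). *Let $M=\max\{\max_i\zeta_i,[\zeta]\}$. Then $\Lambda=\mathbb EM+\sqrt{2\log(1/(\varepsilon\alpha))}$ is admissible.*

*Proof.* Since $M\ge0$ and $\varepsilon\alpha\le1/10$, we have $\Lambda^2>6\log2$. The variable $M$ is the maximum of zero and of the standard normal variables $\zeta_i$ and $(\zeta_i-\zeta_j)/d_{ij}$ with $d_{ij}>0$. It is thus a 1-Lipschitz function of a standard Gaussian vector. Gaussian concentration [12] gives $\mathbb P[M>\mathbb EM+t]\le e^{-t^2/2}$, so $\mathbb P[M>\Lambda]\le\varepsilon\alpha$.

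If $M\le\Lambda$ and $\zeta\le z$, then $\zeta_i\le u$ and $\zeta_i\le z_j+\Lambda d_{ij}$ for all $i,j$. This means that $\zeta\le Tz$, and (3.2) follows. □

Consider finitely many reservoirs $s$. Their centered inflows $I^s$ are jointly Gaussian, with continuous paths on $[0,t_1]$. Let $\eta^s(t)=\int_0^tI^s$ be the random part of the volume.

**Corollary 5.2** (Grid independence). *Let $0<t_0<t_1$. Suppose that, for times in $[t_0,t_1]$, the following pairs are nondegenerate: $(\eta^s(t),I^s(t))$, and $(\eta^s(t),\eta^{s'}(t'))$ with $(s,t)\ne(s',t')$. Then there is a constant $W$ with the following property. For volume bounds imposed on any finite grid in $[t_0,t_1]$, Cor. 4.5 holds with $\Lambda$ from Prop. 5.1 and*

$$K=\Big\lceil85\,\varepsilon^{-1}\Big(W+\sqrt{2\log(1/(\varepsilon\alpha))}\Big)^4\Big\rceil.$$

*Proof.* The standardized volume $Y^s=\eta^s/\sqrt{\operatorname{Var}\eta^s}$ is continuously differentiable on $[t_0,t_1]$, both pathwise and in $L^2$. Its $L^2$ derivative never vanishes, by the first assumption. By the second, the curves $\pm Y^s$ in $L^2$ are injective and pairwise disjoint.

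By compactness, there is $b\in(0,1]$ such that $\|Y^s(t)-Y^s(t')\|_{L^2}\ge b|t-t'|$ and different curves are at distance at least $b$. On every grid, therefore,

$$M\le\frac2b\,\max_s\ \sup_t\big(|Y^s(t)|+|\dot Y^s(t)|\big).$$

The supremum of a continuous Gaussian process on a compact interval is integrable [12]. So the right-hand side has a finite expectation $W$, independent of the grid. Thm. 4.4 gives the result. □

## Conclusions.

For Gaussian right-hand sides and $p>1/2$, the stiffness of a joint chance constraint comes from margins that offer almost no protection. Pairwise linear inequalities discard them and leave a curvature of order $\log^2(m/\varepsilon)$, which is optimal in the worst case. The number of oracle calls then becomes polylogarithmic in $m$, whereas it is at least linear for deterministic black-box methods.

The bound counts calls and not arithmetic operations. Each call involves $m+1$ integrals, and the master problem has $O(m^2)$ additional rows. The constants are conservative: for $m=96$ they far exceed the iteration counts observed in [26], and we have made no numerical tests. We do not know whether the factor $\varepsilon^{-1}$ can be improved while keeping the polylogarithmic dependence on $m$.
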